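# Relevant observables around interacting quantum fields: gapped lattice vacua and $P(\phi)_2$ on a circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bény and Osborne showed that, around a gaussian state, an observer with finite resolution is mainly sensitive to correlation functions of low order and low momentum. We extend this to interacting states without perturbation theory. For a bosonic state with finite moments, one contraction estimate on its Husimi distribution bounds the relevance, under strong enough gaussian noise, of every perturbation that preserves the low moments. The bound holds for every monotone metric and does not involve the number of modes. We prove the contraction estimate for scalar fields with a stable polynomial interaction of any strength, in three settings: lattice ground states, uniformly in the volume if the spectral gap is bounded below; Gibbs states of $P(\phi)_2$ on a fixed circle, uniformly in the ultraviolet cutoff; and Gibbs states on a fixed finite lattice. In each setting, for field-value noise $y^2\ge Cn$, a perturbation invisible to the correlation functions of order below $n$ has relevance at most $(Cn/y^2)^n$.

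---

An effective theory keeps a few correlation functions and discards the rest [1]. The discarded information ought to be the part that an experiment cannot recover [2]. Bény and Osborne [3] made this precise by describing the experiment as a noisy channel. The *relevance* of a perturbation is the fraction of its squared length, in an information metric, that survives the channel. Their main result concerns a gaussian state seen with spatial resolution $\sigma$ and field-value resolution $y$. The principal observables are then polynomials. Those of degree $n$ in the modes $k_1,\dots,k_n$ have relevance of order $y^{-2n}$ and $e^{-\sigma^2\sum_i k_i^2}$ in the respective limits.

Renormalisation is needed mostly for states that are not gaussian. Ref. [3] treats these only classically and by a formal expansion in the coupling. The later quantum calculations known to us also start from gaussian states [4] or from independent sites [5].

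More is known for classical distributions. Chen and Niles-Weed [6] found the large-noise asymptotics of the divergence between two fixed subgaussian distributions with matching moments. Klartag and Ordentlich [7] bounded the largest relevance under gaussian noise. Bizeul and Klartag [8] proved that strongly log-concave measures admit polynomial approximation at the gaussian rate (see also [9]). The hypotheses of these results are not readily available for an interacting quantum field when both the field and its momentum are observed. For instance, the Husimi function of a nongaussian pure state has zeros [10], so it is not log-concave.

The purpose of this paper is to remove the gaussian hypothesis. Theorem 1 reduces the relevance bounds of all orders to a single estimate. Theorem 2, our main result, proves that estimate for gapped lattice vacua uniformly in the volume, and for $P(\phi)_2$ on a fixed circle uniformly in the cutoff. The proofs are in the appendices.

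## I. General framework

We consider $N$ modes with canonical operators $R=(\phi_1,\dots,\phi_N,\pi_1,\dots,\pi_N)$, and a state $\rho$ with finite moments of all orders. In an eigenbasis of $\rho$, with eigenvalues $\rho_i$, a monotone metric has the form
$$\|X\|_\rho^2=\sum_{i,j}\frac{|X_{ij}|^2}{\vartheta(\rho_i,\rho_j)},$$
where $0/0=0$ and $\vartheta$ lies between the harmonic and arithmetic means [11]. The logarithmic mean gives the relative-entropy metric of Ref. [3]. The arithmetic mean gives the Bures metric, which remains useful at pure states, where the relative-entropy metric is infinite.

A *feature* is a hermitian, traceless, trace-class operator $X\neq0$ of finite norm. Its *relevance* under a channel $\mathcal E$ is
$$\eta(X)=\|\mathcal E(X)\|^2_{\mathcal E(\rho)}\big/\|X\|_\rho^2 .$$
All our bounds hold for any monotone metrics in the numerator and denominator, even different ones. The *principal features* are the eigenvectors of the quadratic form $\|\mathcal E(X)\|^2_{\mathcal E(\rho)}$. The *principal observables* are their duals under the input metric.

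Let $\mathcal Q$ be the heterodyne measurement, and let $\mu=\mathcal Q(\rho)$ be the Husimi distribution on $\mathbb R^{2N}$:
$$\int e^{i\xi\cdot z}\,d\mu(z)=e^{-|\xi|^2/4}\,\mathrm{Tr}\,\rho\, e^{i\xi\cdot R}. \tag{1}$$
Write $\gamma_S$ for the centred gaussian measure of covariance $S>0$. We say that $\mathcal E$ *has noise $S$* if
$$\mathcal E(X)=\int \tau_z\;\big(\mathcal Q(X)*\gamma_S\big)(dz) \tag{2}$$
for some measurable family of states $\tau_z$. Section V shows that the coarse-graining of Ref. [3] has this form.

We call a matrix $\Gamma>0$ a *halving noise* for $\rho$, or for $\mu$, if
$$\mathrm{Var}_\mu(g*\gamma_\Gamma)\le\tfrac12\,\mathrm{Var}_{\mu*\gamma_\Gamma}(g)\qquad\text{for all } g\in L^2(\mu*\gamma_\Gamma). \tag{3}$$
By duality, this says that adding noise $\Gamma$ leaves every feature of $\mu$ with relevance at most $1/2$.

A *lower set* is a nonempty set $\mathcal L$ of multi-indices such that $\alpha\in\mathcal L$ and $\alpha'\le\alpha$ imply $\alpha'\in\mathcal L$. The monomials $R^\alpha$ are symmetrically ordered, so that $\mathrm{Tr}\,XR^\alpha$ means $(-i\partial_\xi)^\alpha\,\mathrm{Tr}\,Xe^{i\xi\cdot R}$ at $\xi=0$.

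**Theorem 1.** *Let $\rho$ have finite moments and a halving noise $\Gamma$, and let $\mathcal E$ have noise $S$. Use linear coordinates $R_a$ in which $\Gamma=\mathbf 1$ and $S=\mathrm{diag}(s_a)$. Let $\mathcal L$ be a lower set whose elements have degree less than $n$, and assume $s_a\ge n$ for all $a$. If $\mathrm{Tr}\,XR^\alpha=0$ for all $\alpha\in\mathcal L$, then*
$$\eta(X)\le\eta_{\mathcal L}:=\sup_{\alpha\notin\mathcal L}\ \prod_a\Big(\frac n{s_a}\Big)^{\alpha_a}. \tag{4}$$
*Consequently, at most $|\mathcal L|-1$ independent principal features have relevance above $\eta_{\mathcal L}$. A normalised principal observable of relevance $\eta>0$ lies within squared distance $\eta_{\mathcal L}/\eta$ of the span of the $R^\alpha$, $\alpha\in\mathcal L$.*

For example, suppose that $S=s\Gamma$ with $s\ge n$. Two nearby states with the same moments of order below $n$ then differ by a feature of relevance at most $(n/s)^n$, for any number of modes.

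The proof, in Appendix A, uses a reformulation of (3). In coordinates where $\Gamma=\mathbf 1$, it is equivalent to
$$\mathrm{Var}_\mu(f)\le\sum_{\alpha\ne0}\frac1{\alpha!}\int(\partial^\alpha f)^2\,d\mu \tag{5}$$
for all real trigonometric polynomials $f$. This is a weakened Poincaré inequality in which derivatives of every order may appear. We iterate it, as is commonly done with the ordinary Poincaré inequality (see, e.g., [12]). The higher derivatives are what allow us to prove it for quantum fields.

## II. One classical mode

The proof of Theorem 1 applies to any classical distribution $\mu$ with finite moments. A classical example shows that the factor $n^n$ cannot be dropped at this level of generality.

Let $d\mu=e^{-x}dx$ on $x>0$. Its Poincaré constant is $4$, so $\Gamma=4$ is a halving noise. The monic Laguerre polynomial $h$ of degree $n$ is orthogonal to all lower degrees, and $\int h^2d\mu=(n!)^2$.

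Choose the polynomial $g$ with $g*\gamma_s=h$. Identity (A2) below gives $\int g^2\,d(\mu*\gamma_s)\sim n!\,s^n$ as $s\to\infty$. Testing the smoothed feature against $g$ gives the lower bound in
$$(1+o(1))\,\frac{n!}{s^n}\ \le\ \eta(h\mu)\ \le\ \Big(\frac{4n}{s}\Big)^n\le(4e)^n\,\frac{n!}{s^n}.$$
Thus (4) has the correct power of the noise, and the correct dependence on $n$ up to an exponential factor.

## III. Quantum gaussian states

If $\rho$ is gaussian, then $\mu$ is gaussian, with some covariance $\Sigma$. Use coordinates where $\Sigma=\mathbf 1$ and $S=\mathrm{diag}(s_a)$. The classical principal observables are the Hermite polynomials, with relevance $\prod_a(1+s_a)^{-\alpha_a}$ [3]. In particular $\Sigma$ is a halving noise, so Theorem 1 covers every gaussian state.

Here the reduction (A1) gives more. For any lower set, finite or not, a feature with vanishing moments in $\mathcal L$ satisfies
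$$\eta(X)\le\sup_{\alpha\notin\mathcal L}\prod_a(1+s_a)^{-\alpha_a}.$$
Consider a Wick monomial of the thermal Klein–Gordon field in the modes $k_1,\dots,k_n$. It is orthogonal to every monomial that does not contain all these modes, counted with multiplicity [3,4]. Such monomials form a lower set. For the channel of Section V, its relevance is therefore at most $\prod_i2\Sigma_{k_i}y^{-2}e^{-\sigma^2k_i^2}$, where $\Sigma_k$ is the larger Husimi variance of mode $k$. This recovers both decay rates of Ref. [3], with explicit constants.

## IV. Interactions

Fix a real polynomial $P$ of even degree $d\ge4$ with positive leading coefficient. We study
$$H=\tfrac12\sum_j\pi_j^2+V(\phi)-E_0, \tag{6}$$
where $E_0$ sets the ground energy to zero. The ground state is unique, and $\Delta$ denotes the first excited energy. The Gibbs state at $\beta=\infty$ is the ground state.

The *lattice model* has
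$$V=\tfrac12\sum_{i,j}K_{ij}\phi_i\phi_j+\sum_jP(\phi_j),$$
where $K$ is real symmetric and $\max_i\sum_j|K_{ij}|\le K_*$. The graph and the signs of the couplings are arbitrary.

The *circle model* is $P(\phi)_2$ on a circle of length $L$, with mass $m>0$ and cutoff $\Lambda$. Its modes are $k\in\frac{2\pi}L\mathbb Z$ with $|k|\le\Lambda$. We set $\phi(x)=\sum_k\phi_k\chi_k(x)$, where $\chi_k$ is the real orthonormal Fourier basis, and
$$V=\tfrac12\sum_k\omega_k^2\phi_k^2+\int_0^L{:}P(\phi(x)){:}\,dx,\qquad\omega_k^2=k^2+m^2.$$
Wick ordering refers to the free vacuum.

**Theorem 2.**

*(a) The ground state of the lattice model has halving noise $r\mathbf 1$, with $r=C(1+1/\Delta)$. The constant $C$ depends only on $P$ and $K_*$, and not on the number of sites.*

*(b) Let $0<\beta_0\le\beta\le\infty$. The Gibbs state of the circle model has a diagonal halving noise equal to $r(1+k^2)^2$ on $\phi_k$ and $\pi_k$. The constant $r$ depends only on $P,m,L,\beta_0$, and not on $\Lambda$.*

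*(c) Let $0<\beta_0\le\beta\le\infty$. The Gibbs state of the lattice model has halving noise $r\mathbf 1$, where $r$ depends only on $P,K_*,\beta_0$ and the number of sites.*

All these states have finite moments, so Theorem 1 applies to them. It also applies to their restrictions to any subset of modes, since (3) passes to marginals.

For convex potentials the gap in (a) is known. If $V-\frac12m^2|\phi|^2$ is convex, the ground state is $e^{-m|\phi|^2/2}$ times a log-concave function, and the Brascamp–Lieb variance inequality gives $\Delta\ge m$ [13]. Hence lattice $\lambda\phi^4$ theory with positive bare squared mass has a volume-independent halving noise, in every dimension and for every $\lambda>0$.

Some assumption like the gap is needed. Taking $g$ linear in (3) gives $\Gamma\ge\mathrm{Cov}(\mu)$. So $r$ must diverge whenever the equal-time covariance matrix becomes unbounded.

The proof occupies Appendices B and C. Following Arthurs and Kelly [14], we realise the heterodyne outcomes as commuting operators $Z$ on a doubled system. A gap bounds the variance of $f(Z)$ by a double commutator with the hamiltonian. This is the familiar sum-rule argument; see [15] for a related use of a gap to control measurement statistics of qubits.

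The difficulty is that the double commutator contains derivatives of $f$ multiplied by unbounded polynomials in the field. Energy estimates in the style of Glimm and Jaffe [16] replace these by a small multiple of the energy of the differentiated function. This produces an infinite hierarchy of inequalities, which we close by summing with factorial weights. The result is exactly of the form (5).

## V. Renormalisation

Consider the circle model, or the lattice model on a periodic box, in real Fourier modes. The coarse-graining of Ref. [3] is
$$\mathcal E^\dagger(e^{i\xi\cdot R})=e^{i(G\xi)\cdot R-\frac12\xi\cdot Y\xi}.$$
Here $G=e^{-\sigma^2k^2/2}$ on mode $k$, with $\sigma>0$. The matrix $Y$ equals $y_\phi^2$ on the fields and $y_\pi^2$ on the momenta.

Put $y=\min(y_\phi,y_\pi)$ and assume $y^2\ge2$. Then $\frac12(Y-G^2)\ge\frac12\mathbf 1$ is the covariance of a gaussian state. Let $\tau_z$ be that state, displaced to mean $Gz$. Comparing characteristic functions shows that (2) holds with $S=\frac12G^{-2}Y$.

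Theorems 1 and 2 therefore apply, and each factor in (4) obeys
$$\frac n{s_a}\le\frac{2nr\,w_k^2}{y^2}\,e^{-\sigma^2k^2}, \tag{7}$$
where $w_k=1$ on the lattice and $w_k=1+k^2$ on the circle. On the lattice set $\theta=2nr/y^2$ and $\bar\sigma=\sigma$. On the circle set $\theta=2nr\max(1,4/\sigma^2)^2/y^2$ and $\bar\sigma=\sigma/\sqrt2$. In both cases the right side of (7) is at most $\theta e^{-\bar\sigma^2k^2}$.

**Corollary 3.** *Let $\rho$ be a state from Theorem 2, on the circle or a periodic box. Assume $y^2\ge2$ and $\theta\le1$, and fix $k_*\ge0$. Suppose that a feature $X$ changes none of the correlation functions of $\phi$ and $\pi$ that have order below $n$ and momenta satisfying $\sum_ik_i^2\le k_*^2$. Then*
$$\eta(X)\le\max\big(\theta^n,\ \theta\,e^{-\bar\sigma^2k_*^2}\big).$$

*Proof.* These correlation functions form a lower set. A monomial outside it has either degree at least $n$ or $\sum_ik_i^2>k_*^2$. Now apply (4) and (7). ∎

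Ref. [3] proposed that nearby states be regarded as equivalent when their low-momentum correlation functions agree. Corollary 3 justifies this around the interacting state itself. On the circle, both the error and the number of conditions are bounded independently of the regulator.

## VI. Concluding remarks

Around an interacting state the principal observables need not be polynomials. For the states of Theorem 2, those of appreciable relevance are nevertheless close to polynomials of low degree in the low-momentum fields. No smallness of the coupling is required.

There are three limitations. Our bounds at positive temperature are not uniform in the volume. We do not obtain uniformity in the volume and the cutoff at the same time. Finally, the degree must satisfy $n\lesssim y^2/r$, so at fixed $y$ the bound of Corollary 3 does not tend to zero. Removing the first two would require only new estimates of the form (5), since Theorem 1 is already independent of the number of modes.

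## Appendix A: Proof of Theorem 1

Throughout the appendices, $\|f\|$ denotes the $L^2(\mu)$ norm of a function $f$.

**Reduction to a classical problem.** Let $g$ be bounded and real, and put $A=\mathcal Q^\dagger(g)$. Since $\vartheta$ is at most the arithmetic mean, the Cauchy–Schwarz inequality and Kadison's inequality $A^2\le\mathcal Q^\dagger(g^2)$ give
$$|\mathrm{Tr}\,XA|^2\le\|X\|_\rho^2\,\mathrm{Tr}\,\rho A^2\le\|X\|_\rho^2\,\|g\|^2.$$
Hence $\mathcal Q(X)=h\mu$ with $\|h\|\le\|X\|_\rho$. Write $\mu'=\mu*\gamma_S$ and $(h\mu)*\gamma_S=h'\mu'$. The function $h'$ is a conditional expectation of $h$, so it lies in $L^2(\mu')$.

Put $X'=\mathcal E(X)$ and $\rho'=\mathcal E(\rho)$, and let $v_j$ be an eigenbasis of $\rho'$. For every vector $u$,
$$|\langle u,X'v_j\rangle|^2\le\langle u,\rho'u\rangle\int h'(z)^2\langle v_j,\tau_zv_j\rangle\,d\mu'(z).$$
Optimising over $u$ and summing over $j$ gives $\sum_{ij}|X'_{ij}|^2/\rho_i'\le\int h'^2d\mu'$. The left side is the squared norm for the harmonic mean, which is the largest one. Therefore
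$$\eta(X)\le\int h'^2\,d\mu'\Big/\int h^2\,d\mu. \tag{A1}$$

As in (1), $\mathrm{Tr}\,Xe^{i\xi\cdot R}$ is the Fourier transform of $h\mu$ times a smooth nonvanishing factor. It is smooth because $\mu$ has all moments and $h\in L^2(\mu)$. Since $\mathcal L$ is a lower set, the Leibniz rule shows that the hypothesis on $X$ is equivalent to $\int z^\alpha h\,d\mu=0$ for all $\alpha\in\mathcal L$.

**Equivalence of (3) and (5).** Let $\mathcal A$ consist of the sums of a real polynomial and a real trigonometric polynomial with arbitrary frequencies. This space is closed under differentiation, and convolution with a gaussian maps it bijectively onto itself.

Let $g\in\mathcal A$ and $f=g*\gamma_S$. Parseval's identity for the Hermite expansion of $g(z+\cdot)$ reads $(g^2*\gamma_S)(z)=\sum_\alpha s^\alpha(\partial^\alpha f(z))^2/\alpha!$. Integrating over $z$ gives
$$\int g^2\,d(\mu*\gamma_S)=\sum_\alpha\frac{s^\alpha}{\alpha!}\,\|\partial^\alpha f\|^2. \tag{A2}$$
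With $\Gamma=\mathbf 1$ in place of $S$, this says
$$\mathrm{Var}_{\mu*\gamma_\Gamma}(g)=\mathrm{Var}_\mu(f)+\sum_{\alpha\ne0}\frac{\|\partial^\alpha f\|^2}{\alpha!}.$$
So (3) implies (5) for every $f\in\mathcal A$. Conversely, (5) implies (3) for trigonometric polynomials $g$. These are dense in $L^2(\mu*\gamma_\Gamma)$, and convolution is a contraction from that space to $L^2(\mu)$. Hence (3) follows for all $g$.

**Polynomial approximation.** Let $g\in\mathcal A$ and $f=g*\gamma_S$. Choose $f_0$ in the span of the $z^\alpha$, $\alpha\in\mathcal L$, such that
$$\int\partial^\alpha(f-f_0)\,d\mu=0\qquad\text{for all }\alpha\in\mathcal L.$$
This linear system is triangular with diagonal entries $\alpha!$, so it has a solution.

Put $b_\alpha=\|\partial^\alpha(f-f_0)\|^2$. For $\alpha\notin\mathcal L$ we have $\partial^\alpha f_0=0$, so $b_\alpha=\|\partial^\alpha f\|^2$. For $\alpha\in\mathcal L$, inequality (5) gives
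$$b_\alpha\le\sum_{\delta\ne0}\frac{b_{\alpha+\delta}}{\delta!}.$$

Start from $b_0$, and substitute this inequality into every term whose index is still in $\mathcal L$. Each substitution raises the degree, so the process ends after at most $n$ rounds. Pad the shorter sequences of increments with zeros. The final coefficient of $b_\alpha$ is then at most
$$\sum_{\delta_1+\dots+\delta_n=\alpha}\frac1{\delta_1!\cdots\delta_n!}=\frac{n^{|\alpha|}}{\alpha!}.$$
Together with (A2), this gives
$$\|f-f_0\|^2\le\sum_{\alpha\notin\mathcal L}\frac{n^{|\alpha|}}{\alpha!}\|\partial^\alpha f\|^2\le\eta_{\mathcal L}\int g^2\,d\mu'.$$

**Conclusion.** Since $h$ is orthogonal to $f_0$,
$$\Big(\int gh'\,d\mu'\Big)^2=\Big(\int(f-f_0)h\,d\mu\Big)^2\le\eta_{\mathcal L}\,\|h\|^2\int g^2\,d\mu'.$$
By density, $\int h'^2d\mu'\le\eta_{\mathcal L}\|h\|^2$. Now (A1) proves (4).

Let $\Pi$ be the orthogonal projection onto the features whose moments in $\mathcal L$ vanish. Its range has codimension at most $|\mathcal L|-1$, and $\|\mathcal E\Pi\|^2\le\eta_{\mathcal L}$. This proves the counting statement.

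Finally, let $\mathcal E^*$ be the adjoint with respect to the metrics, and suppose $\mathcal E^*\mathcal EX=\eta X$ with $\|X\|_\rho=1$. Then $\eta\|\Pi X\|_\rho=\|\Pi\mathcal E^*\mathcal EX\|_\rho\le\sqrt{\eta_{\mathcal L}\,\eta}$. The kernel of $\Pi$ is spanned by the duals of the $R^\alpha$, $\alpha\in\mathcal L$, so this is the distance bound. ∎

## Appendix B: From energy bounds to a halving noise

Let $H$ have the form (6), where $V$ is a real polynomial of degree at most $d$ and $V(x)\ge c|x|^2-c'$ for some $c>0$. The eigenfunctions $\psi_i$ are Schwartz functions, and each of their seminorms grows at most polynomially in the eigenvalue $E_i$. This standard fact follows by dominating the heat kernel by that of an oscillator and then using the eigenvalue equation. In particular, Gibbs states have finite moments, and the traces below converge absolutely. Operator inequalities are understood as inequalities of forms on Schwartz space.

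Fix weights $w_j\ge1$ and a constant $M\ge1$. For an ordered tuple $I$ of modes, let $w_I$ and $\partial_I$ be the corresponding products of weights and derivatives. Define
$$\mathcal F_\epsilon(u)=\epsilon\langle u,Hu\rangle+M\epsilon^{-d}\langle u,u\rangle.$$
We assume that
$$\Big|\sum_{|I|=k,\,|J|=l}\frac{\langle u_I,(\partial_I\partial_JV)(\phi)\,v_J\rangle}{w_Iw_J}\Big|\le\sum_I\mathcal F_\epsilon(u_I)+\sum_J\mathcal F_\epsilon(v_J) \tag{B1}$$
for all $k,l\ge1$, all $0<\epsilon\le1$, and all Schwartz vectors $u_I,v_J$. Let $\Gamma_r$ be the diagonal matrix equal to $rw_j^2$ on $\phi_j$ and $\pi_j$.

**Proposition 4.** *Assume (B1).*

*(i) The ground state has halving noise $\Gamma_r$ with $r=C_dM(1+1/\Delta)$.*

*(ii) Let $\rho$ be a Gibbs state, and assume also that*
$$\sum_jw_j^{-2}(\phi_j^2+\pi_j^2)\le M(H+1),\qquad\mathrm{Tr}\,\rho\,e^{H/M}\le M. \tag{B2}$$
*Then $\rho$ has halving noise $\Gamma_r$, with $r$ depending only on $d$ and $M$.*

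*Proof.* **Step 1: commuting variables.** Add $N$ oscillators $(\phi',\pi')$, in the ground state $\psi'$ of $H'=\frac12\sum_j(\phi_j'^2+\pi_j'^2-1)$. Put $\mathbb H=H+H'$ and $\Psi_i=\psi_i\otimes\psi'$. Write $\langle\cdot\rangle$ for the expectation in the state $\sum_i\rho_i|\Psi_i\rangle\langle\Psi_i|$, which commutes with $\mathbb H$.

The components of $Z=(\phi+\phi',\,\pi-\pi')$ commute, and by (1) their joint law is $\mu$. We write their values as $z=(x,p)$ and identify a function $f$ with the operator $f(Z)$.

Let $f$ be a real trigonometric polynomial. It is a finite combination of Weyl operators, so it preserves Schwartz space. Define
$$a(f)=\langle f\,\mathbb H f\rangle\ge0,\qquad q(f)=\tfrac12\big\langle[f,[\mathbb H,f]]\big\rangle=a(f)-\sum_i\rho_iE_i\|f\Psi_i\|^2.$$
Let $\nabla$ have components $w_j\partial_{x_j}$ and $w_j\partial_{p_j}$. Summing over ordered $l$-tuples of these components, set
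$$a_l=\sum_{|I|=l}a(\nabla_If),\qquad q_l=\sum_{|I|=l}q(\nabla_If),\qquad b_l=\sum_{|I|=l}\|\nabla_If\|^2.$$
These sequences grow at most exponentially, because $f$ has finitely many frequencies. Hence all series below converge absolutely.

Put $B(r)=\sum_{l\ge1}r^lb_l/l!$. By (5), we must show that $\mathrm{Var}_\mu f\le B(r)$. We will use that $tB(r)\le B(tr)$ for $t\ge1$.

**Step 2: the double commutator.** The terms $\frac12\pi_j^2$ and $\frac12\pi_j'^2$ of $\mathbb H$ each contribute $(\partial_{x_j}f)^2$ to $[f,[\mathbb H,f]]$. The term $\frac12\phi_j'^2$ contributes $(\partial_{p_j}f)^2$. Together they contribute at most $b_1$ to $q(f)$.

For the potential, let $W_\xi=e^{i\xi\cdot Z}$, and let $\xi'$ be the part of $\xi$ that multiplies $p$. Then $W_\xi V(\phi)=V(\phi+\xi')W_\xi$. Since the $W_\xi$ commute with one another,
$$[W_\xi^\dagger,[V,W_\zeta]]=W_\xi^\dagger\big(V(\phi+\xi'+\zeta')-V(\phi+\xi')-V(\phi+\zeta')+V(\phi)\big)W_\zeta.$$
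Expand the bracket by Taylor's formula and sum over the Fourier coefficients of $f$. This gives
$$[f,[V,f]]=\sum_{\substack{k,l\ge1\\k+l\le d}}\frac{i^{k-l}}{k!\,l!}\sum_{|I|=k,\,|J|=l}(\partial_{p_I}f)\,(\partial_I\partial_JV)(\phi)\,(\partial_{p_J}f).$$

Inequality (B1) extends to the doubled system by expanding in the eigenbasis of $H'$, and $H\le\mathbb H$. Apply it to the vectors $w_I(\partial_{p_I}f)\Psi_i$ and average with the weights $\rho_i$. Since $\sum_{k\ge1}1/k!<2$, we obtain
$$q_0\le\sum_{l=1}^{d-1}\big(2\epsilon\,a_l+3M\epsilon^{-d}\,b_l\big).$$
Applying this to each derivative of $f$ of order $k$ and summing gives
$$q_k\le\sum_{l=1}^{d-1}\big(2\epsilon\,a_{k+l}+3M\epsilon^{-d}\,b_{k+l}\big)\qquad(k\ge0,\ 0<\epsilon\le1). \tag{B3}$$

**Step 3: summing the hierarchy.** In (B3) choose $\epsilon=(8d)^{-1}(k+d)^{-d}$, divide by $k!$, and sum over $k$. For $1\le l<d$ we have $(k+l)!/k!\le(k+d)^d$. So each occurrence of $a_j$ has coefficient at most $1/(4d\,j!)$, and there are fewer than $d$ occurrences. The coefficient of $b_j$ is at most $M/j!$ times a polynomial in $j$ that depends only on $d$. Therefore
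$$q_0+\sum_{l\ge1}\frac{q_l}{l!}\le\frac14\sum_{l\ge1}\frac{a_l}{l!}+C_dM\,B(2). \tag{B4}$$

**Step 4: the ground state.** Here $q_l=a_l\ge0$, so (B4) gives $a_0\le C_dMB(2)$. The gap of $\mathbb H$ is $\min(\Delta,1)$. Hence
$$\mathrm{Var}_\mu f\le(1+1/\Delta)\,a_0\le C_dM(1+1/\Delta)\,B(2),$$
which proves (i).

**Step 5: Gibbs states.** In this step, constants $C$ depend only on $d$ and $M$. Put $|z|_w^2=\sum_jw_j^{-2}(x_j^2+p_j^2)$. Evaluating the first inequality of (B2) in the ground state, and using $\phi_j^2+\pi_j^2\ge1$, gives $\sum_jw_j^{-2}\le M$. Consequently
$$|Z|_w^2\le2M(H+1)+2(2H'+M)\le4M(\mathbb H+1).$$

Let $\lambda_i=E_i+1$ and $\mathcal B_i=\{|z|_w^2\le8M\lambda_i\}$. Outside this ball we have $\lambda_i\le|z|_w^2/(8M)$, so
$$\lambda_i\|f\Psi_i\|^2\le\lambda_i\sup_{\mathcal B_i}f^2+\tfrac12\langle f\Psi_i,(\mathbb H+1)f\Psi_i\rangle.$$
Insert this into the identity $a(f)+\|f\|^2=q(f)+\sum_i\rho_i\lambda_i\|f\Psi_i\|^2$. The result is
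$$a(f)+\|f\|^2\le2q(f)+2\sum_i\rho_i\lambda_i\sup_{\mathcal B_i}f^2. \tag{B5}$$

By (B2), $\langle H\rangle\le M^2$. Markov's inequality then shows that $\mathcal B=\{|z|_w^2\le16M^3\}$ has $\mu$-measure at least $1/2$. Let $T=32M^2$, $z_0\in\mathcal B$ and $z\in\mathcal B_i$. The Taylor series of $f$ at $z_0$ and the Cauchy–Schwarz inequality give
$$f(z)^2\le e^{|z-z_0|_w^2/T}\sum_{k\ge0}\frac{T^k}{k!}|\nabla^kf(z_0)|^2.$$
The exponential is at most $e^{M+\lambda_i/(2M)}$, and $\sum_i\rho_i\lambda_ie^{\lambda_i/(2M)}\le C$ by (B2). Thus (B5) implies, for every $z_0\in\mathcal B$,
$$a(f)+\|f\|^2\le2q(f)+C\sum_{k\ge0}\frac{T^k}{k!}|\nabla^kf(z_0)|^2. \tag{B6}$$

We use (B6) twice. First apply it to the derivatives of $f$ of order $l\ge1$, and average $z_0$ over $\mathcal B$ with respect to $\mu$. This gives $a_l\le2q_l+C\sum_{k\ge0}T^kb_{k+l}/k!$, and hence
$$\sum_{l\ge1}\frac{q_l}{l!}\ge\frac12\sum_{l\ge1}\frac{a_l}{l!}-C\,B(T+1).$$
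Combining this with (B4) and $a_l\ge0$ yields $q_0\le CB(T+1)$.

Next apply (B6) to $f-f(z_0)$. The value of $q$ is unchanged, and the term $k=0$ vanishes. Since $\mathrm{Var}_\mu f\le\|f-f(z_0)\|^2$, averaging over $z_0$ gives
$$\mathrm{Var}_\mu f\le2q_0+CB(T)\le CB(T+1).$$
This proves (ii). ∎

## Appendix C: Proof of Theorem 2

It remains to check (B1) and (B2), with $M$ depending only on the stated parameters.

**The lattice model.** Take $w_j=1$. Until the last paragraph of this part, constants depend only on $P$ and $K_*$.

Let $H_j$ be obtained from $H$ by deleting all terms that involve site $j$. Test $H\ge0$ on the product of an arbitrary vector on the other sites with the oscillator vacuum at $j$. The cross terms have zero expectation, so $H_j\ge-C$. Restoring the deleted terms, we find in every normalised Schwartz vector that
$$\langle H\rangle\ge\langle P(\phi_j)\rangle-K_*\max_i\langle\phi_i^2\rangle-C.$$
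Choose $j$ to maximise $\langle\phi_j^d\rangle$, and call the maximum $t$. The right side is at least $ct-K_*t^{2/d}-C$, and hence at least $\frac c2t-C'$. Therefore
$$\phi_j^d\le C(H+1)\qquad\text{for every }j.$$
Since $|x|^{d-2}\le\epsilon x^d+\epsilon^{1-d/2}$, rescaling $\epsilon$ by a constant gives
$$|P^{(l)}(\phi_j)|\le\epsilon H+C\epsilon^{-d}\qquad(l\ge2,\ 0<\epsilon\le1).$$

The quadratic part of $V$ contributes at most $\frac12K_*(\sum\|u_I\|^2+\sum\|v_J\|^2)$ to the left side of (B1). The on-site part contributes only when all entries of $I$ and $J$ equal one site $j$. Each such term is bounded using the last display and $|\langle u,Av\rangle|\le\frac12(\langle u,|A|u\rangle+\langle v,|A|v\rangle)$. This proves (B1), and (a) follows from Proposition 4(i).

For (c), constants may also depend on $N$ and $\beta_0$. Then $H\ge\frac12\sum_j(\phi_j^2+\pi_j^2)-C$, which gives the first part of (B2). The partition function is at least $1$, so for $M\ge2/\beta_0$ we have
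$$\mathrm{Tr}\,\rho\,e^{H/M}\le\mathrm{Tr}\,e^{-\beta_0H/2}. \tag{C1}$$
The right side is bounded by comparison with the oscillator, using the min-max principle. This proves (c).

**The circle model.** Take $w_k=1+k^2$. Constants now depend on $P,m,L,\beta_0$, and never on $\Lambda$. Let $H_0$ be the free hamiltonian with ground energy zero. Let $\nu$ be the gaussian law of the field in its vacuum $\Omega$. We use two standard facts [17,18].

- The logarithmic Sobolev inequality: if $\int|F|^2d\nu=1$, then $\int|F|^2\log|F|^2\,d\nu\le\frac2m\langle F\Omega,H_0F\Omega\rangle$.
- Hypercontractivity: a polynomial $F$ of degree at most $d$ obeys $\|F\|_{L^p(\nu)}\le p^{d/2}\|F\|_{L^2(\nu)}$ for $p\ge2$.

For $l\ge2$, real $t$, and a real function $g$ with $|g|\le1$, put
$$W=\int_0^Lg(x)\,{:}P^{(l)}(\phi(x)){:}\,dx,\qquad U=\int_0^L{:}P(\phi(x)){:}\,dx+tW,\qquad A=1+|t|.$$
We claim that
$$\tfrac12H_0+U\ge-CA^{d/2}. \tag{C2}$$
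The proof is Nelson's stability argument [18], with the dependence on $t$ retained.

For $\kappa\ge1$, let $U_\kappa$ be the same expression with cutoff $\min(\kappa,\Lambda)$. Let $c_\kappa(x)=L^{-1}\sum_k\cos(kx)/(2\omega_k)$ be the covariance at that cutoff, so that $c_\kappa(0)\le C(1+\log\kappa)$. The integrand of $U_\kappa$ is a polynomial in the field with a fixed positive leading coefficient. For $j<d$, its coefficient of degree $j$ is at most $C(A+\log\kappa)^{(d-j)/2}$ in absolute value. Hence, pointwise,
$$U_\kappa\ge-C(A+\log\kappa)^{d/2}.$$

By Parseval's identity, $\|c_\Lambda-c_\kappa\|_{L^2[0,L]}\le C\kappa^{-1/2}$. By the Hausdorff–Young inequality, these covariances are uniformly bounded in $L^p[0,L]$ for each $p<\infty$. Wick's theorem and the Cauchy–Schwarz inequality then give
$$\|U-U_\kappa\|_{L^2(\nu)}^2\le CA^2\sum_{j=1}^d\int_0^L|c_\Lambda^j-c_\kappa^j|\,dx\le CA^2\kappa^{-1/2}.$$

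Choose $\kappa=A^4e^\tau$ with $\tau\ge0$. Bound $\nu\{|U-U_\kappa|>1\}$ by Markov's inequality and hypercontractivity, with $p$ a small multiple of $e^{\tau/(2d)}$. This gives
$$\nu\{U<-C(A+\tau)^{d/2}\}\le C\exp(-c\,e^{\tau/(2d)}).$$
Summing over integers $\tau$ yields $\int e^{-4U/m}d\nu\le\exp(CA^{d/2})$. The logarithmic Sobolev inequality and the Gibbs variational principle give
$$\tfrac12H_0+U\ge-\frac m4\log\int e^{-4U/m}d\nu,$$
which proves (C2).

Using $\Omega$ as a trial state shows that $H\ge H_0+\int{:}P(\phi){:}\,dx-LP(0)$. Taking $t=0$ and $t=\pm1/\epsilon$ in (C2), we obtain
$$H\ge\tfrac12H_0-C,\qquad\pm W\le\epsilon H+C\epsilon^{1-d/2}. \tag{C3}$$

We now verify (B1). The free part of $V$ contributes a diagonal matrix with the bounded entries $\omega_k^2/w_k^2$. Each derivative of order $l\ge2$ of the interaction is a bounded multiple of some $W$, with $g$ proportional to a product of Fourier basis functions. After rescaling $\epsilon$ by a constant and enlarging $M$, (C3) bounds its matrix elements by $\delta\,\mathcal F_\epsilon(u)^{1/2}\mathcal F_\epsilon(v)^{1/2}$, for any prescribed $\delta>0$. The interaction therefore contributes at most
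$$\delta\,\Big(\sum_kw_k^{-2}\Big)^{d/2}\Big(\sum_I\mathcal F_\epsilon(u_I)\Big)^{1/2}\Big(\sum_J\mathcal F_\epsilon(v_J)\Big)^{1/2}.$$
The sum $\sum_kw_k^{-2}$ is bounded independently of $\Lambda$. A small fixed $\delta$ thus proves (B1).

Finally, $\sum_k\omega_kw_k^{-2}\le C$, so $\sum_kw_k^{-2}(\phi_k^2+\pi_k^2)\le C(H_0+1)$. With (C3), this gives the first part of (B2). The second part follows from (C1), which holds here as well, and from (C3):
$$\mathrm{Tr}\,e^{-\beta_0H/2}\le C\prod_{k\in\frac{2\pi}L\mathbb Z}\big(1-e^{-\beta_0\omega_k/4}\big)^{-1}<\infty.$$
Proposition 4(ii) now gives (b). ∎
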